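# Focusing Model-Based Diagnosis using Trek Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which system structures allow preferred diagnoses to be computed in polynomial time. Our systems are acyclic, have known inputs, and are described by tables over a finite domain that is part of the input. Healthy components are deterministic, every component can fail in an unconstrained way, and fault costs lie between 1 and a constant. We first introduce *trek width*, which measures a jointree cluster by the number of nodes whose deletion leaves it without a common ancestor with the observations. It can be bounded while both the treewidth and the number of faults are unbounded. Second, we show that bounded trek width allows all minimum-cost diagnoses to be compiled into decomposable negation normal form in polynomial time. Third, we prove a converse for every recursively enumerable class of structures with bounded fan-in. If its trek width is unbounded, the minimum cost cannot be computed in polynomial time unless FPT = W[1]. This holds for minimum cardinality when each node has five separately failing outputs, and for single-output components when fault modes have costs from 1 to 5. In the latter case, polynomial-size compilations are ruled out unconditionally. Finally, we show that the five outputs cannot be reduced to one.

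## 1. Introduction

This paper studies how the topology of a system governs the cost of computing its preferred diagnoses. The starting point is the approach of Darwiche (1998), which has two phases. A jointree of the system structure is used to compile *all* diagnoses into a sentence in decomposable negation normal form (DNNF). The preferred diagnoses are then extracted from that sentence. The first phase is exponential in the treewidth that remains once observations have been taken into account.

That work was motivated in part by *focusing*, the attempt to avoid representing diagnoses that will never be preferred. It observed that focusing lacked a standard framework, and it offered structural guarantees in its place. This leaves open whether focusing has structural guarantees of its own, and whether treewidth is the right measure when only preferred diagnoses are wanted.

A circuit with one output shows that the two tasks can differ greatly. If the output is wrong, its minimum-cardinality diagnoses are single faults, and they can be found by simulation whatever the treewidth. Yet deciding whether a given larger set of gates is a diagnosis is as hard as circuit satisfiability. We determine how far this advantage extends to systems with many outputs and many faults.

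We assume throughout that inputs are known, healthy components are deterministic, each component has an unconstrained fault mode, and fault costs lie in an interval $[1,c]$. There are three contributions:

1. **A topological measure for focusing.** We measure a cluster by the smallest number of nodes whose deletion leaves it no common ancestor with an observed node. This number bounds how many states the cluster takes under preferred diagnoses, however large the cluster is. Optimizing over jointrees gives the *trek width* of a structure.

2. **An algorithm.** For $n$ components, domain size $d$ and trek width $w$, we compile exactly the minimum-cost diagnoses into DNNF in time $(nd)^{O(cw)}$ times a polynomial in the input size. No jointree needs to be supplied.

3. **A matching boundary.** Assume FPT $\neq$ W[1]. On a recursively enumerable class with bounded fan-in, and with the domain part of the input, the problem is polynomial *if and only if* trek width is bounded. The converse needs a constant amount of freedom: five separately failing outputs per node, or fault modes with costs from 1 to 5. Under the Exponential Time Hypothesis (ETH), with sufficiently large width and sufficiently many outputs per node, our exponent is also optimal up to a logarithmic factor.

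Diagnosis solvers already exploit the fact that a subsystem with few outputs holds few faults (Siddiqi & Huang, 2007; Metodi, Stern, Kalech, & Codish, 2014). We combine this fact with jointrees and show that the combination reaches the boundary of tractability in the settings above. The result is a counterpart for diagnosis of the theorems of Grohe (2007) and Marx (2010) on constraint satisfaction.

Section 2 fixes the model and Section 3 introduces trek width. Section 4 gives the algorithm and Section 5 the lower bounds. Section 6 discusses related work. All proofs appear in Appendix A.

## 2. Systems and Their Minimal Diagnoses

We use multivalued variables, as in Appendix D of Darwiche (1998), and behavioral modes that include an unknown mode, as in de Kleer and Williams (1989).

### 2.1 Structured Systems

**Definition 1 (System)** *A system consists of a directed acyclic graph $\mathcal G$, called its structure, whose $n$ nodes are components with outputs in a domain of size $d\ge 2$. Each component has a finite set of modes. A mode has a cost and a table listing the outputs it permits for each instantiation of the parents. We require that:*

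1. *mode ok has cost 0 and permits exactly one output for each instantiation of the parents;*
2. *mode unknown permits every output;*
3. *every mode other than ok has a rational cost in $[1,c]$.*

A component is *faulty* when its mode is not *ok*. We call $c$ the *cost ratio*. The known inputs of the system are absorbed into the tables, so a healthy root has a constant output. A *weak-fault system* has only the modes *ok* and *unknown*, the latter with cost 1. Cost is then the usual cardinality of a consistency-based diagnosis (Reiter, 1987).

**Definition 2 (Diagnosis)** *An observation fixes the outputs of some components. An explanation gives each component a mode and an output, in agreement with the tables and the observation. Its mode assignment is a diagnosis. Explanations and diagnoses are minimal if the sum of their mode costs is as small as possible.*

Two simplifications are always available. First, we substitute each observed value into the tables that read it and cut the corresponding arcs (Darwiche, 1998, Appendix E). Second, we delete nodes that have no directed path to an observed node, since they are healthy in every minimal diagnosis. **From now on, the observed nodes are exactly the sinks of the structure.**

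### 2.2 Focused Consequences

A literal $(v,m)$ says that component $v$ is in mode $m$. A DNNF is an and/or circuit over literals in which the children of each conjunction mention disjoint sets of variables.

**Definition 3 (Focused Consequence)** *A focused consequence is a sentence over the mode variables whose models are exactly the minimal diagnoses.*

The *family* of a node consists of the node and its parents. The *moral graph* $M$ joins two nodes when they belong to a common family. A *jointree* is a tree of node sets, called *clusters*, such that every family lies in some cluster and the clusters containing any given node form a connected subtree. Equivalently, it is a tree decomposition of $M$.

## 3. Focusing by Topology

The unknown mode limits the number of faults that can usefully sit behind a narrow cut. The *shadow* of a node set $Z$ consists of the nodes all of whose directed paths to sinks meet $Z$. Paths may have length zero, so the shadow contains $Z$.

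**Lemma 1 (Exchange)** *A minimal diagnosis has at most $c|Z|$ faults in the shadow of $Z$.*

A fault affects a cluster along one directed path and the observation along another. We therefore need to cut pairs of paths.

**Definition 4 (Trek)** *A trek of node $v$ is a pair of directed paths with a common first node, one ending at $v$ and the other at a sink. The paths may overlap. A set $Z$ blocks $v$ if it meets every trek of $v$. It blocks a set of nodes if it blocks each of them.*

**Theorem 1 (Focusing)** *Suppose that $Z$ blocks $B$. There is a list of at most*
$$d^{|Z|}(nd+1)^{c|Z|}$$
*instantiations of $B$ that contains the outputs of $B$ in every minimal explanation. It can be generated in time equal to this bound times a polynomial in the input size.*

**Definition 5 (Trek Width)** *The trek width of a jointree is the least $w$ such that each cluster is blocked by some set of at most $w$ nodes. The trek width of a structure is the least trek width of its jointrees.*

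Every cluster blocks itself, so trek width is at most treewidth plus one. The sinks block everything, so it is also at most the number of observed nodes.

It can be far below both. Take arbitrary circuits $A_1,\dots,A_m$ and $B_1,\dots,B_{m-1}$. Let any number of wires run from $A_i$ and $A_{i+1}$ into $B_i$, and let the only sinks be one node $e_i$ in each $B_i$. The clusters $A_i\cup B_i\cup A_{i+1}$, arranged in a path, form a jointree. Each is blocked by $\{e_{i-1},e_i,e_{i+1}\}$, omitting indices out of range. The trek width is therefore at most 3. The circuits may have any treewidth, the connections between them may be arbitrarily wide, and minimal diagnoses may contain a number of faults proportional to $m$.

## 4. Computing Focused Consequences

### 4.1 Restricting the Case Analysis

Darwiche's algorithm performs a case analysis over all instantiations of each cluster. We restrict it to the lists of Theorem 1. Every model of the resulting sentence is a diagnosis, and no minimal diagnosis is lost. Pruning by cost then leaves the focused consequence.

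**Theorem 2** *Given a jointree of trek width $w$ and a blocking set of size at most $w$ for each cluster, a focused consequence in DNNF can be computed in time $d^w(nd+1)^{cw}$ times a polynomial in the input size. The minimum cost and a minimal diagnosis are obtained within the same bound.*

### 4.2 Constructing the Jointree

Write $\mathrm{Bl}(X)$ for the set of nodes blocked by $X$. The connected components of $M-\mathrm{Bl}(X)$ are called *$X$-pieces*.

**Definition 6 (Linked Set)** *A set $W$ of at most $2k+1$ nodes is $k$-linked if, for every set $X$ of at most $k$ nodes, some $X$-piece contains more than $k$ nodes of $W$.*

**Theorem 3** *A structure with a $k$-linked set has trek width greater than $k$. In time $n^{k+O(1)}$, one can find either a $k$-linked set or a jointree of trek width at most $3k+1$ together with its blocking sets.*

Trying $k=1,2,\dots$ in turn gives the following.

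**Corollary 1** *For a system with cost ratio $c$ and trek width $w$, a focused consequence in DNNF can be computed in time $(nd)^{O(cw)}$ times a polynomial in the input size.*

## 5. The Complexity of Focusing

We now show that large trek width makes diagnosis hard on every class of structures in which it occurs, under the conditions stated below.

### 5.1 The Boundary of Tractability

A unit with $t$ outputs is customarily modeled as $t$ components. Let $\mathcal G^{(t)}$ be obtained by replacing each node of $\mathcal G$ with $t$ copies. The parents of a copy of $v$ are all copies of the parents of $v$.

**Theorem 4 (Dichotomy)** *Let $\mathcal K$ be a recursively enumerable class of structures with bounded fan-in, and let the domain be part of the input.*

*If $\mathcal K$ has bounded trek width, then for all fixed $t$ and $c$, focused consequences in DNNF can be computed in polynomial time for systems with cost ratio $c$ on the structures $\mathcal G^{(t)}$, $\mathcal G\in\mathcal K$.*

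*If $\mathcal K$ has unbounded trek width, then:*

1. *Unless FPT = W[1], the minimum cardinality of a diagnosis cannot be computed in polynomial time for weak-fault systems on the structures $\mathcal G^{(5)}$, $\mathcal G\in\mathcal K$.*
2. *Unless FPT = W[1], the minimum cost of a diagnosis cannot be computed in polynomial time for systems on the structures $\mathcal G\in\mathcal K$ with fault costs in $\{1,\dots,5\}$.*
3. *Unconditionally, the focused consequences of the systems in part 2 do not all have DNNFs of polynomial size.*

The usual reductions for treewidth do not suffice here. They place free variables throughout the structure. In our setting each free variable requires a fault, and a few faults near the observations may explain everything more cheaply. Each fault used by a reduction must therefore have its own path to an observation, with few such paths through any node. We obtain these paths from the directed grid theorem, applied to a cyclic directed graph built from four copies of the structure.

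### 5.2 The Exponent

Fix $t$ and a structure $\mathcal G$ whose trek width $w$ is at least its fan-in. Corollary 1 solves weak-fault systems on $\mathcal G^{(t)}$ in time $d^{O(tw)}$. This is nearly the best possible.

**Theorem 5** *Assume ETH. There is a constant $\gamma>0$, and for each $p$ a constant $w_0$, with the following property. For every structure $\mathcal G$ with fan-in at most $p$ and trek width $w\ge w_0$, there is a $t$ such that the minimum cardinality of a diagnosis for weak-fault systems on $\mathcal G^{(t)}$ cannot be computed in time $O(d^{\gamma tw/\log w})$.*

### 5.3 One Output per Node

We do not know whether the constant 5 in Theorem 4 is optimal. In part 1 it cannot be replaced by 1.

**Theorem 6** *There is a decidable class of structures with fan-in 2 and unbounded trek width on which minimal diagnoses of weak-fault systems can be found in polynomial time.*

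## 6. Conclusion and Related Work

Focusing admits a guarantee that can be read from the system structure, and Theorem 4 gives two settings in which this guarantee marks the exact boundary of polynomial time. The algorithm applies to Boolean circuits, but our lower bounds need growing domains. We also leave open the exact boundary for minimum cardinality with one output per node.

The closest earlier work is the following.

- **Structure-based diagnosis.** The algorithms of El Fattah and Dechter (1995) and Darwiche (1998) are exponential in cluster size. Theorem 2 reuses Darwiche's compilation and pruning. What changes is the set of cases considered, and hence the measure of a cluster.

- **Dominators and fault bounds.** Siddiqi and Huang (2007) abstract single-output cones. Metodi et al. (2014) bound the faults in a section of a circuit by its number of outputs. Lemma 1 is the same exchange argument for an arbitrary cut.

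- **Functional dependencies.** Functional treewidth (Zabiyaka & Darwiche, 2006), closure tree-width (Adler, 2008) and causal treewidth (Chen & Darwiche, 2022) exploit dependencies that hold in all solutions. When every component can fail arbitrarily, no output is determined by its parents. Trek width exploits a property of *optimal* solutions.

- **Treks.** Treks come from the study of Gaussian graphical models, where a two-sided form of blocking determines the ranks of covariance submatrices (Sullivant, Talaska, & Draisma, 2010).

- **Proof techniques.** Theorem 3 adapts the separator recursion of Robertson and Seymour (1995). Deriving hardness from a grid theorem follows Grohe (2007). That directed grids contain pairwise touching subgraphs with congestion two is known; see Masařík, Pilipczuk, Rzążewski, and Sorge (2021). Theorem 5 follows the flow method of Marx (2010); see also Curticapean, Döring, Neuen, and Wang (2024).

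## Appendix A. Proofs

We use one observation repeatedly:

> (∗) If a trek avoids $X$, then all its nodes lie in one $X$-piece.

Indeed, each node of a trek has a trek of its own inside it, and the nodes of a trek are connected in $M$.

### Proof of Lemma 1

Let $S$ be the shadow of $Z$ and take a minimal explanation. Put the nodes of $Z$ in mode *unknown* and keep their outputs. Make the nodes of $S\setminus Z$ healthy and recompute their outputs in topological order. Leave all other modes and outputs unchanged.

A node outside $S$ has no parent in $S\setminus Z$, since such a parent would have a path to a sink that avoids $Z$. Moreover, $S\setminus Z$ contains no sink. The result is therefore an explanation, and its cost on $S$ is at most $c|Z|$. By minimality, the original cost on $S$ is at most $c|Z|$ too. Each fault costs at least 1. □

### Proof of Theorem 1

Let $U$ be the set of nodes that have a directed path to $B$ avoiding $Z$. Then $B\subseteq U\cup Z$, and every parent of a node in $U$ lies in $U\cup Z$. Furthermore, $U$ lies in the shadow of $Z$, since otherwise some node of $B$ would have a trek avoiding $Z$.

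By Lemma 1, a minimal explanation has at most $c|Z|$ faults in $U$. The outputs on $Z$, together with the locations and outputs of these faults, determine all outputs on $U$ by simulation. There are at most $d^{|Z|}(nd+1)^{c|Z|}$ choices. We simulate each and record the outputs on $B$. □

### Proof of Theorem 2

Root the jointree and assign each component to a cluster that contains its family. Compute the list of each cluster, discarding duplicates and entries that contradict the observation.

For each cluster $C$ and entry $\alpha$, create a conjunction $[C,\alpha]$ with the following children:

- for each component $v$ assigned to $C$, the disjunction of the literals $(v,m)$ whose tables permit $\alpha$;
- for each child cluster $C'$, the disjunction of all $[C',\alpha']$ such that $\alpha'$ agrees with $\alpha$ on $C\cap C'$.

Disjunctions of the second kind are cached under $C'$ and the instantiation of $C\cap C'$. The output is the disjunction of all $[C,\alpha]$ for the root cluster. The construction takes the stated time. It is decomposable because each component is assigned once.

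By the jointree property, entries that agree on adjacent clusters combine into one assignment of outputs. The models are thus the diagnoses having an explanation whose restriction to each cluster is listed. By Theorem 1, they include all minimal diagnoses.

Delete unsatisfiable nodes. The children of each disjunction now mention the same mode variables. Propagate costs upward, adding at conjunctions and minimizing at disjunctions, and keep only the cheapest children of each disjunction. By induction, each node retains exactly its cheapest models. The output is therefore a focused consequence, and its propagated cost is the minimum. Choosing one child at each disjunction yields a minimal diagnosis. □

### Proof of Theorem 3

Let $W$ be $k$-linked. Every tree decomposition has a cluster $C$ such that each connected component of $M-C$ contains at most $|W|/2$, hence at most $k$, nodes of $W$. If $X$ blocks $C$, each $X$-piece lies within one of these connected components. Hence $|X|>k$.

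For the algorithm, let $N(D)$ denote the nodes outside $D$ that have a neighbor in $D$ in $M$. The procedure BUILD$(D,U)$ receives a nonempty set $D$ and a set $U$ of at most $2k$ nodes that blocks $N(D)$. It returns a tree decomposition of the subgraph of $M$ on $D\cup N(D)$ whose root contains $N(D)$. Initially $D$ contains all nodes and $U=\emptyset$.

1. Pick $v\in D$ and let $W=U\cup\{v\}$.
2. Search for a set $X$ of at most $k$ nodes such that every $X$-piece contains at most $k$ nodes of $W$. If there is none, stop and report that $W$ is $k$-linked.
3. Make $C=\mathrm{Bl}(W\cup X)\cap(D\cup N(D))$ the root.
4. For each connected component $D'$ of $D\setminus C$ in $M$, let $H$ be the $X$-piece containing it. Attach BUILD$(D',\,X\cup(W\cap H))$ below the root.

The cluster $C$ contains $v$ and $N(D)$, and it is blocked by at most $3k+1$ nodes. In step 4, the set $X\cup(W\cap H)$ has at most $2k$ nodes. To see that it blocks $N(D')$, take $y\in N(D')$ and a trek of $y$ that avoids $X$. Since $y\in C$, the trek meets $W$. Since $y$ is adjacent to $D'$, the trek lies in $H$ by (∗). It therefore meets $W\cap H$.

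The sets $D'$ are disjoint and nonadjacent, and $N(D')\subseteq C$, so the result is a tree decomposition. Each call uses up a different node $v$. There are thus at most $n$ calls, each taking time $n^{k+O(1)}$. □

### The Trek Graph

The *trek graph* $\mathcal L$ has four copies $v^1,v^2,v^3,v^4$ of each node $v$, forming four layers. Its arcs are:

- $v^1\to u^1$, $\;u^2\to v^2$, $\;v^3\to u^3$ and $u^4\to v^4$, for each arc $u\to v$ of $\mathcal G$;
- $v^1\to v^2$ and $v^3\to v^4$, for each node $v$;
- $e^2\to e^3$, for each sink $e$;
- $u^4\to v^1$, whenever $u$ and $v$ are equal or adjacent in $M$.

Each layer is acyclic, and a walk visits the layers in cyclic order. A maximal run in layer 1 followed by a complete run in layer 2 traces a trek toward its sink. Runs in layers 3 and 4 trace a trek starting from its sink. Hence every cycle, and every walk from layer 1 to layer 4, splits into treks.

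**Lemma 2** *Nodes $u$ and $v$ lie in one $X$-piece if and only if $\mathcal L$ has a walk from $u^1$ to $v^4$ that avoids all copies of $X$.*

### Proof of Lemma 2

Such a walk splits into treks avoiding $X$, and its consecutive nodes are copies of equal or adjacent nodes of $M$. By (∗), it stays in one $X$-piece.

Conversely, each node $y$ of an $X$-piece has a trek avoiding $X$. Following it to the sink and back gives a walk from $y^1$ to $y^4$. Concatenate these walks along a path from $u$ to $v$ in the piece. □

### Regions

A *top* of a node set $S$ is a node of $S$ with no parent in $S$. A *region* is a set $S$ of at least two nodes that is connected in $M$, together with a directed path from each of its tops to a sink. These paths are its *outlets*. Outlets of different regions are counted separately even if they coincide.

The only neighbors of a sink in $M$ are its parents. A sink in a region therefore has a parent in that region, and so every top has a child.

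**Lemma 3** *Let $P$ be a simple cycle of $\mathcal L$, or a simple path from layer 1 to layer 4, that visits copies of at least two nodes. These nodes form a region whose outlets can be chosen so that each node $v$ lies on at most $|P\cap\{v^2,v^3\}|$ of them.*

### Proof of Lemma 3

The nodes are connected in $M$. A top lies on one of the treks into which $P$ splits. Having no parent in the set, it is the common first node of that trek. Take as its outlet the side of the trek that ends at the sink, which is a run of $P$ in layer 2 or 3. Different tops use different runs, and runs are disjoint because $P$ is simple. □

**Lemma 4** *For each $q\ge9$, every structure of sufficiently large trek width has regions $S_1,\dots,S_q$ such that:*

1. *every node lies in at most 8 regions and on at most 4 outlets;*
2. *for all $i\ne j$, some node has a parent in $S_i$ and a parent in $S_j$, possibly the same parent.*

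### Proof of Lemma 4

We use two published results.

- A *haven* of order $k+1$ assigns to every set $Y$ of at most $k$ nodes of a digraph a strong component $\beta(Y)$ of the digraph minus $Y$, with $\beta(Y')\subseteq\beta(Y)$ whenever $Y\subseteq Y'$. A digraph with such a haven has directed treewidth at least $k$ (Johnson, Robertson, Seymour, & Thomas, 2001).
- Every digraph of sufficiently large directed treewidth has the cylindrical grid of order $q$ as a butterfly minor (Kawarabayashi & Kreutzer, 2015).

This grid has nodes $(i,j)$ with $1\le i\le q$ and $j$ taken modulo $2q$. Its arcs are $(i,j)\to(i,j+1)$ and, for $i<q$, the arcs $(i,j)\to(i+1,j)$ for odd $j$ and $(i+1,j)\to(i,j)$ for even $j$. A butterfly minor is obtained from a subgraph by repeatedly contracting an arc that is the only arc leaving its tail or the only arc entering its head.

If the trek width exceeds $3k+1$, Theorem 3 gives a $k$-linked set $W$. Let $Y$ be a set of at most $k$ nodes of $\mathcal L$, and let $X$ be the set of nodes with a copy in $Y$. By Lemma 2 and the arcs $v^4\to v^1$, the first copies of the nodes of an $X$-piece lie in one strong component of $\mathcal L-Y$. Some strong component therefore contains more than $k$ first copies of nodes of $W$. It is unique since $|W|\le2k+1$, and these components form a haven. For large $k$, the grid is thus a butterfly minor of $\mathcal L$.

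In the grid, define a cycle $Q_i$ for each $i\le q$. Start at $(i,2i-1)$, follow column $2i-1$ to row $q$, step to column $2i$, return along it to row $i$, and follow row $i$ around to the start. This cycle contains all of row $i$ and otherwise uses only columns $2i-1$ and $2i$. So each node is on at most two cycles. For $i<j$, the node $(j,2i-1)$ is on both $Q_i$ and $Q_j$.

Both properties survive undoing the contraction of an arc $x\to y$. If it is the only arc leaving $x$, every cycle through the merged node lifts to a simple cycle through $y$. If it is the only arc entering $y$, every such cycle lifts to one through $x$. No other cycle visits $x$ or $y$. Hence $\mathcal L$ has $q$ pairwise intersecting simple cycles, with each node on at most two.

Let $S_i$ be the set of nodes with a copy on the $i$th cycle. These sets intersect pairwise and each node is in at most 8 of them. Since $q\ge9$, none is a singleton. Lemma 3 now gives property 1. For property 2, take $v\in S_i\cap S_j$. If $v$ has a child, use that child. Otherwise $v$ is a sink and has a parent in each region. □

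### Encoding Constraints

A *constraint problem* on regions $S_1,\dots,S_q$ has a variable $x_i\in\{1,\dots,N\}$ for each region. Each node $z$ may impose a constraint on the variables of those regions that contain a parent of $z$.

**Lemma 5** *Suppose there are $T$ outlets in total, and each node lies in at most $a$ regions and on at most $b$ outlets. A constraint problem can be encoded as each of the following:*

1. *a weak-fault system on $\mathcal G^{(a+b+1)}$ with $d=2N$;*
2. *a weak-fault system on $\mathcal G^{(b+1)}$ with $d=2N^a$;*
3. *a system on $\mathcal G$ with $d=2^{b+1}N^a$, at most $N^b+2$ modes per node, and fault costs in $\{1,\dots,b+1\}$.*

*In each case, every diagnosis costs at least $T$, and cost $T$ is attained if and only if the problem has a solution.*

### Proof of Lemma 5

We first describe *signals* and the rules they follow in a healthy system.

- *Data.* Each node of $S_i$ other than a sink carries a value for $x_i$. At a top it is 1. Elsewhere it is copied from a fixed parent in $S_i$.
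- *Tokens.* Each node on an outlet carries one bit for that outlet. At the first node it is 0. Elsewhere it is copied from the preceding node.
- *Flags.* Each node $z$ carries one bit. It is 1 exactly when the flags of all parents are 1, the parents in each $S_i$ agree on $x_i$, these values satisfy the constraint of $z$, and every outlet starting at a parent of $z$ has token 1 at that parent.

The observation says that all tokens and flags at sinks are 1. An output is a record of signals. Unused fields have a default value in healthy outputs and in the observation, and no component reads them.

Call an explanation *faithful* if all signals follow their rules, except possibly the data at tops and the first tokens of outlets. In a faithful explanation all flags are 1, because every node has a path to a sink. Attribute to a sink in $S_i$ the value carried by its parents in $S_i$. Any two adjacent nodes of $S_i$ then have the same value, whether they are parent and child or two parents of one child. Since $S_i$ is connected, it has a single value, and these values solve the constraint problem.

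Conversely, a solution gives a faithful explanation. Write its values at the tops, set all first tokens to 1, and follow the rules everywhere else.

*Systems 1 and 2.* Give each outlet through $v$ its own copy of $v$, which carries its token. If the outlet starts at $v$, this copy also carries the data of the corresponding region. In system 1, the flag and each remaining data signal get separate copies. In system 2, they share one further copy.

The $T$ tokens travel on disjoint paths of components. Each path must contain a fault, since otherwise its token would arrive as 0. If there are only $T$ faults, each path has exactly one and all other components are healthy. All flags are then 1. Since every top has a child, all first tokens are 1. The faults are therefore at the first components of the paths, and the explanation is faithful. The explanation obtained from a solution has exactly these $T$ faults.

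*System 3.* Each node outputs all its signals in one record. Mode *unknown* costs $b+1$. Suppose $v$ is a top of $r\ge1$ regions, so that $r\le b$. For each choice of $r$ data values, give $v$ an *injecting mode* of cost $r$. This mode writes those values, sets the $r$ first tokens to 1, and follows the rules for all other signals.

Every outlet needs an injecting mode at its first node or an *unknown* mode somewhere on it. An injecting mode of cost $r$ serves $r$ outlets. An *unknown* mode costs $b+1$ and serves at most $b$. So the total cost is at least $T$, and equality holds only if no *unknown* mode is used and every top injects. Such an explanation is faithful. The explanation obtained from a solution has cost $T$. □

### Proof of Theorem 4

Replacing every node by its copies turns a jointree of $\mathcal G$ and its blocking sets into a jointree of $\mathcal G^{(t)}$ and blocking sets for it. This multiplies trek width by at most $t$, so Corollary 1 gives the first assertion.

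Now let the trek width be unbounded, and let $p$ bound the fan-in.

*Parts 1 and 2.* We reduce from the W[1]-hard problem of deciding whether a graph $H$ with $N$ vertices has a clique of size $q$, where we may assume $q\ge9$. Enumerate $\mathcal K$ and search exhaustively until a structure with the regions of Lemma 4 is found. This takes time depending only on $q$.

Let each node $z$ require $(x_i,x_j)\in H$ for all $i\ne j$ such that both $S_i$ and $S_j$ contain a parent of $z$. By Lemma 4, all pairs are constrained, so the solutions are the ordered $q$-cliques. Apply systems 2 and 3 of Lemma 5 with $a=8$ and $b=4$. Their tables can be written in time $N^{O(p)}$ times a function of $q$, and their minimum cost is $T$ exactly when a clique exists. A polynomial algorithm for either would make the clique problem fixed-parameter tractable.

*Part 3.* We use Theorem 1 of Berkholz and Vinall-Smeeth (2025), specialized to cliques. There is an $\varepsilon>0$ such that, for every $q$, there are arbitrarily large binary relations $H$ for which every smooth DNNF with fan-in two representing
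$$\{(x_1,\dots,x_q) : (x_i,x_j)\in H\text{ for all }i\ne j\}$$
has size at least $|H|^{\varepsilon(q-1)}$. Here $|H|$ counts pairs, and *smooth* means that the children of each disjunction mention the same variables. Smoothness and fan-in two can be enforced at polynomial cost. Discarding unused elements, we may assume $N\le2|H|$.

Build system 3 for such an $H$ as above. For fixed $q$, its size is $O(|H|^{O(p)})$, with an exponent independent of $q$. The solution set is nonempty, so the minimal diagnoses correspond exactly to the solutions: each top injects the values of the solution, and all other nodes are healthy.

Take a DNNF for the focused consequence and delete its unsatisfiable nodes. Choosing one child at each disjunction yields a consistent conjunction of literals that entails the DNNF. This conjunction mentions every component, since no minimal diagnosis uses *unknown*. It is therefore a minimal diagnosis, and every minimal diagnosis arises in this way.

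Fix a top $v_i$ of each $S_i$. Replace each literal $(v,m)$ by the conjunction, over all $i$ with $v_i=v$, of the literal giving $x_i$ the value injected by $m$. The result is decomposable, represents the solutions, and is larger by only a constant factor. A polynomial bound on focused consequences would thus contradict the cited lower bound for large $q$. □

### Proof of Theorem 5

We use two more published results.

- ETH implies that, for some $\delta>0$, satisfiability of 3-CNFs with $m$ clauses cannot be decided in time $O(2^{\delta m})$ (Impagliazzo, Paturi, & Zane, 2001).
- Consider a digraph with arc capacities and $K\ge2$ terminals. Suppose every node set containing exactly $j$ terminals has outgoing capacity at least $\sigma j(K-j)$. Then $\Omega(\sigma/\log K)$ units of flow can be sent simultaneously between all ordered pairs of terminals. This is the theorem on directed product flows of Leighton and Rao (1999).

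*Step 1: a well-connected set.* Let $k=\lfloor(w-2)/3\rfloor$. Theorem 3 gives a $k$-linked set $W$. Start with $W'=W$ and repeat the following as long as possible. Find a partition of $W'$ into $P$ and $Q$ with $|P|\le|Q|$, and a set $X$ with $|X|<|P|/4$, such that no $X$-piece meets both $P$ and $Q$. Replace $W'$ by $Q$.

The union $X^*$ of the sets used has at most $(2k+1)/4\le k$ nodes. If an $X^*$-piece meets a discarded part, then all its nodes from $W$ lie in the first discarded part that it meets. That part has at most $k$ nodes. Since $W$ is $k$-linked, the final set $W'$ has size $K>k$. Thus $K=\Theta(w)$.

*Step 2: regions.* Give the nodes of $\mathcal L$ capacity 1, by splitting each into an arc, and give all other arcs infinite capacity. For each $u\in W'$, add a terminal $u^*$ with arcs $u^4\to u^*\to u^1$.

A finite cut with terminal sides $P$ and $Q$ is a set of nodes of $\mathcal L$ that meets every walk from a first copy of $P$ to a fourth copy of $Q$. By Lemma 2 and Step 1, its size is at least $\min(|P|,|Q|)/4\ge|P||Q|/(4K)$. Hence $\Omega(1/(K\log K))$ units can be sent between all ordered pairs.

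Take a rational such flow, decompose it into simple paths, and clear denominators. A passage through an intermediate terminal $u^*$ can be replaced by the arc $u^4\to u^1$. We obtain an integer $L$ and, for each ordered pair of distinct $u,v\in W'$, a collection of $L$ simple paths from $u^1$ to $v^4$. Each node of $\mathcal L$ is on at most $g=O(LK\log K)$ of them.

By Lemma 3, these paths give regions with $a=4g$ and $b=2g$. Put $t=6g+1$. All these choices depend only on $\mathcal G$.

*Step 3: the reduction.* Given a 3-CNF with $m$ clauses, distribute the clauses evenly among the nodes of $W'$, which we call *homes*. Give each occurrence of a variable its own bit, and require consecutive occurrences of each variable to be equal. Each home is the first end of at most $r=3\lceil m/K\rceil$ equalities, and the second end of at most $r$.

By König's edge-coloring theorem, the equalities can be colored with $r$ colors so that those with the same first home, or the same second home, have different colors. Distribute the colors evenly among the homes. For each equality, send a bit from its first home to the home of its color, and from there to its second home. Steps from a home to itself are omitted.

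Each ordered pair of distinct homes carries at most $2\lceil r/K\rceil$ bits. Divide these among the variables of its $L$ regions, so that
$$\log_2N=O\bigl(m/(K^2L)+1\bigr).$$

The constraint of a home $u$ says that relayed bits leave $u$ unchanged, and that its occurrence bits can be chosen to satisfy its clauses, its internal equalities, and agreement with the bits it originates or receives. Place this constraint at a child of $u$, or at $u$ itself if $u$ is a sink. In either case, every region containing $u$ contains a parent of the chosen node. The constraint problem has a solution exactly when the formula is satisfiable.

Encode it as system 1 of Lemma 5. Then
$$t\log_2d=O\bigl(m\log w/w\bigr)+O_{\mathcal G}(1),$$
where the first constant is absolute. The tables can be written in time $2^r d^{O(pt)}\mathrm{poly}(m)$. This is $O(2^{\delta m})$ once $w_0$ is large enough in terms of $p$. An algorithm running in time $O(d^{\gamma tw/\log w})$ would then finish in time $O(2^{O(\gamma m)})$. For a sufficiently small $\gamma$, independent of $\mathcal G$ and $p$, this contradicts ETH. □

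### Proof of Theorem 6

For $k\ge2$, take a directed chain divided into $k$ segments of $k-1$ nodes. For each pair $i<j$, add two roots $a_{ij}$ and $a_{ji}$ with a common child $e_{ij}$, which is a sink. For all $i\neq j$, also make $a_{ij}$ a parent of its own node in segment $i$. The fan-in is 2.

Let $R_i$ consist of segment $i$ and the three nodes added for each pair containing $i$. These sets are connected in $M$ and intersect pairwise. By the Helly property of subtrees, every jointree has a cluster that meets all of them. Each node of $R_i$ has a trek inside $R_i$, so a set blocking this cluster meets every $R_i$. No node is in more than two of these sets. The trek width is therefore at least $k/2$.

In a minimal diagnosis of a weak-fault system, at most one pair has both roots faulty. Otherwise four faults would lie in the shadow of three nodes, namely the sinks of two pairs and the end of the chain, contradicting Lemma 1.

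Try every fault set with at most one such pair, and try the at most $d^2$ outputs of that pair. Each remaining faulty root has a healthy partner, so its sink restricts it independently of the other faults. Each root also feeds just one node of the chain. One pass along the chain, keeping the set of possible outputs, therefore decides consistency. If the structure has $n_k$ nodes, the total time is $2^{n_k}$ times a polynomial.

Finally, add $2^{n_k}$ isolated nodes. Each is diagnosed on its own, the trek width does not decrease, and the running time becomes polynomial in the input size. □
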